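# The Limits of Edge-based Local Push for Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

The EdgePush algorithm of Wang et al. (PVLDB 2022) approximates a single-source Personalized PageRank vector on a weighted undirected graph within $\ell_1$-error $\varepsilon$. For a source drawn from the degree distribution, its expected time is $O(B)$, where $B=M/(\alpha\varepsilon)$. Here $\alpha$ is the teleport probability, and $M=2m\cos^2\varphi$ is small when the edge weights are unbalanced.

We study how far this bound can be improved by algorithms that query weight-sorted adjacency lists. We assume $\alpha\le1/2$, $\varepsilon$ below an absolute constant, $n$ and $M$ above one, and $B\le m$, the range in which the bound is sublinear. Deterministic algorithms need $\Omega(B)$ queries, so EdgePush is optimal among them, including its factor $1/\alpha$. For randomized algorithms, the query complexity is
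$$\tilde\Theta\Big(\min\Big\{\sqrt\alpha\,B,\;\; n^{1/3}B^{2/3},\;\; \frac{n^{2/3}B^{1/3}}{\varepsilon},\;\; \frac{n}{\alpha\varepsilon^2}\Big\}\Big),$$
except that our lower bound leaves out the window $\max\{M,\alpha^{3/2}B\}<n<\sqrt\alpha B$. For constant $\alpha$ no exception is needed. The lower bounds hold even if the sorted weight list of every node is given for free.

## 1 Introduction

Personalized PageRank (PPR) measures the proximity of a node $t$ to a source $s$. It is the probability that a random walk from $s$, stopped with probability $\alpha$ before each step, ends at $t$. A single-source PPR (SSPPR) query asks for the whole distribution $\pi_s$.

Wang, Wei, Gan, Yuan, Du and Wen [15] showed that skewed weights make such queries cheaper. Their EdgePush algorithm gives each edge a threshold proportional to the square root of its weight. On a graph with $n$ nodes, $m$ edges and adjacency matrix $A$, its cost is governed by
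$$M(G)=\frac{\big(\sum_{u,v}\sqrt{A_{uv}}\big)^2}{\sum_{u,v}A_{uv}},$$
which they write as $2m\cos^2\varphi$. If $M(G)\le M$ and the source follows the degree distribution, EdgePush reaches $\ell_1$-error $\varepsilon$ in expected time $O(B)$, where
$$B=\frac{M}{\alpha\varepsilon}.$$

**What this analysis leaves open.** The square-root thresholds minimize one upper bound for one algorithm. This does not tell us whether a different algorithm could gain more from the same weights.

The factor $1/\alpha$ is a natural suspect. On unweighted graphs with degree-normalized error, local push needs no such factor in its query count, and recent work reduces or removes it in the running time [5, 10, 19]. The linear dependence on $M$ is another suspect, since Monte-Carlo sampling uses $\tilde O(n/(\alpha\varepsilon^2))$ queries whatever the weights are.

**Our contributions.** We work in the query model and parameter range of Section 2. In particular, $\alpha\le1/2$, $\varepsilon$ is small and $B\le m$. Let
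$$\Psi=\min\Big\{\sqrt\alpha\,B,\;\; n^{1/3}B^{2/3},\;\; \frac{n^{2/3}B^{1/3}}{\varepsilon},\;\; \frac{n}{\alpha\varepsilon^2}\Big\}.$$

- **Optimality of EdgePush.** Every deterministic algorithm needs $\Omega(B)$ queries (Theorem 1).
- **Randomized lower bound.** Every randomized algorithm needs $\Omega(\Psi)$ queries if $n\ge\sqrt\alpha B$ or $n\le\max\{M,\alpha^{3/2}B\}$ (Theorem 2). In the main construction, the edges that matter to one source hide the edges that matter to the others.
- **Matching algorithms.** For every $n$, $O(\Psi\log^3n)$ queries suffice, and so do $O(\sqrt\alpha B)$ queries (Theorem 3). The two middle terms of $\Psi$ are attained by a new algorithm, SampleSolve.

**Table 1.** Expected number of queries for $\ell_1$-error $\varepsilon$ and a degree-distributed source, under assumption (1) of Section 2.

| | EdgePush [15] | Best deterministic | Best randomized |
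|---|---|---|---|
| $n\ge\sqrt\alpha B$ | $O(B)$ | $\Theta(B)$ | $\Theta\big(M/(\sqrt\alpha\,\varepsilon)\big)$ |
| $n\le M$ | $O(B)$ | $\Theta(B)$ | $\tilde\Theta\big(\min\{n^{1/3}B^{2/3},\ n^{2/3}B^{1/3}/\varepsilon,\ n/(\alpha\varepsilon^2)\}\big)$ |
| constant $\alpha$, any $n$ | $O(B)$ | $\Theta(B)$ | $\tilde\Theta\big(\min\{B,\ n^{1/3}B^{2/3},\ n/\varepsilon^2\}\big)$ |

## 2 Preliminaries

**Notations.** Graphs are simple and undirected, with positive weights and no isolated nodes. They need not be connected. Node $v$ has $n(v)$ neighbors and degree $d(v)=\sum_uA_{uv}$. Put
$$\sigma(v)=\sum_u\sqrt{A_{uv}},\qquad S=\sum_v\sigma(v),\qquad \|A\|_1=\sum_vd(v),$$
so that $M(G)=S^2/\|A\|_1$. Let $D=\mathrm{diag}(d)$, $L=D-A$ and $\beta=\alpha/(1-\alpha)$. For an edge $e=uv$, let $b_e=e_u-e_v$. We write $\|f\|_H^2=f^\top Hf$ and $\pi(U)=\sum_{v\in U}\pi(v)$. A tilde hides a factor $O(\log^3n)$, and $f\asymp g$ means $f=\Theta(g)$.

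**Potentials.** The SSPPR vector solves $\pi_s=\alpha e_s+(1-\alpha)AD^{-1}\pi_s$. We call $x_s=D^{-1}\pi_s$ the *potential* of $s$. It solves $(L+\beta D)x_s=\beta e_s$.

**Fact 1.**

(a) For $v\ne s$, $x_s(v)=(1-\alpha)\sum_uA_{uv}x_s(u)/d(v)$. Hence $x_s$ is largest at $s$, and $x_s(s)\ge1/\|A\|_1$.

(b) If $s\notin U$, then $\beta\,\pi_s(U)=\sum_{u\notin U,\,v\in U}A_{uv}\big(x_s(u)-x_s(v)\big)$.

(c) If $s$ is drawn with probability $d(s)/\|A\|_1$, then $\mathbb E\,x_s(v)=1/\|A\|_1$ for every $v$.

Part (a) is one row of the linear system, and (b) is the sum of the rows in $U$. Part (c) is the stationarity of the degree distribution.

**The query model.** The algorithm knows the node set, $\|A\|_1$ and $S$. Each adjacency list is sorted by decreasing weight, and the order of ties is part of the input. There are three kinds of queries:

- A *node query* returns $n(v)$, $d(v)$ and $\sigma(v)$.
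- An *edge query* returns the neighbor and the weight at a given position of a list.
- A *pair query* returns $A_{uv}$.

In the lower bounds we also reveal the sorted weight list of every node for free, so only the endpoints of edges are hidden. This covers the preprocessing that EdgePush uses for $\ell_1$-error. It does not cover arbitrary indexes, which could store every answer.

**Problem definition.** An algorithm is *correct* if, for every source $s$, its output satisfies $\|\hat\pi-\pi_s\|_1\le\varepsilon$ with probability at least $2/3$. As in [15], its *cost* on $G$ is its expected number of queries when $s$ follows the degree distribution.

Let $\mathcal G(n,m,M)$ be the class of graphs with at most $n$ nodes, at most $m$ edges and $M(G)\le M$. We study the worst-case cost over this class. The theorems assume
$$\alpha\le\tfrac12,\qquad\varepsilon\le\varepsilon_0,\qquad n,M\ge C_0,\qquad B\le m\le n^2,\tag{1}$$
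where $\varepsilon_0$ and $C_0$ are absolute constants. We do not optimize constants. Note that $\alpha\le\beta\le2\alpha$ and $1/\varepsilon\le n^2$.

### 2.1 The EdgePush Algorithm

EdgePush moves probability mass along $\langle u,v\rangle$ whenever the amount pending on that edge reaches $\varepsilon\sqrt{A_{uv}}/S$.

**Fact 2** ([15, Theorem 2]). EdgePush is deterministic and has $\ell_1$-error at most $\varepsilon$ for every source. For a degree-distributed source, it performs $O(M(G)/(\alpha\varepsilon))$ pushes in expectation.

The edges leaving a node first become eligible in order of decreasing weight. Each push therefore needs $O(1)$ queries, and EdgePush has cost $O(B)$ in our model.

## 3 Related Work

**Algorithms.** EdgePush refines the local push of Andersen, Chung and Lang [1]. Monte-Carlo sampling [7] returns the empirical distribution of walk endpoints, and FORA [16] starts the walks from the residues of a push phase. Wei, Wen and Yang [17] treat entrywise absolute error. Cui, Wei and Yang [5], Zhou [19] and Li et al. [10] improve the dependence on $\alpha$ for degree-normalized error. Their bounds do not involve $\cos^2\varphi$.

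**Lower bounds for PPR.** Bertram and Jensen [2] give tight bounds for thresholded relative error on unweighted graphs with constant $\alpha$. Cui et al. [5] give a single-pair bound that is tight in $\alpha$, using random edge swaps. Our first construction uses the same standard device.

The closest result for $\ell_1$-error is due to Yang et al. [18]. They prove a $\Theta(n)$ bound on unweighted directed graphs for constant $\alpha$ and $\varepsilon$, and leave the dependence on the accuracy for future work. We know of no earlier lower bound in terms of $\cos^2\varphi$.

**Sparsification.** Lee [9] gives upper and lower query bounds for sparsifiers with additive error. Jin et al. [8] show that deterministic additive spectral sparsification needs $\Omega(n^2)$ queries, by an adversary argument similar in spirit to our Theorem 1.

SampleSolve builds on sampling by effective resistances [13], in its regularized form (see [3]). A spectral sparsifier need not preserve $\pi_s$ in $\ell_1$, since it may drop most edges at $s$. We must therefore also learn which edges the given source needs.

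## 4 Lower Bounds

**An overview.** A set of $K$ edges of weight $w$ contributes about $K^2w/\|A\|_1$ to $M(G)$. Our hard graphs hide their information in many light edges. A few heavy edges hold the walk near the light ones for about $1/\alpha$ steps, which multiplies the effect of each light edge by $1/\alpha$. All proofs are in the appendix.

**Theorem 1.** Under (1), every correct deterministic algorithm has cost $\Omega(B)$ on some graph in $\mathcal G(n,m,M)$.

**Theorem 2.** Assume (1), and assume that $n\ge\sqrt\alpha B$ or $n\le\max\{M,\alpha^{3/2}B\}$. Every correct randomized algorithm has cost $\Omega(\Psi)$ on some graph in $\mathcal G(n,m,M)$.

### 4.1 Slots

Both constructions have $\ell$ *targets* with $q$ *slots* each. Slot $(t,j)$ holds a symbol $Z_{t,j}$, which determines the endpoints of a few light edges in a graph $G_Z$. Each slot owns fixed positions in the adjacency lists. Two properties will hold:

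- The sorted weight lists do not depend on $Z$.
- The answer to any fixed query depends on at most one symbol.

We say that a procedure *reads* a symbol when it learns its value.

**Lemma 1.** Let $Z$ be random, and let $\mathcal H$ be a set of nodes of total degree at least $p\|A\|_1$. Suppose that, for each source in $\mathcal H$, every deterministic procedure that reads at most $\ell q/4$ symbols has error above $\varepsilon$ with probability at least $0.9$. Then every correct algorithm has cost at least $p\ell q/8$ on some $G_Z$.

An *anchor* of a node $v$ is a new node $v^*$ adjacent only to $v$. Its weight is the weight of the edge $vv^*$.

### 4.2 Switch Graphs

Take positive integers $\ell$ and $r\le b$, and put $q=br$. Take positive reals $\mu\le1$ and $w\le1/(\ell q)$. Fix an $r$-regular bipartite graph on $[b]\times[b]$, and let its $q$ edges index the slots of each target.

- There is a hub $h$ with an anchor of weight $1$. Each target $t$ has an anchor of weight $\mu/\ell$.
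- For each $t$ there are four groups $U_t,U'_t,Y_t,Y'_t$ of $b$ leaves. Edges of weight $9rw$ join $U_t\cup U'_t$ to $h$, and $Y_t\cup Y'_t$ to $t$.
- The slot of $t$ indexed by $(a,a')$ holds a bit and creates two edges of weight $w$. Bit $0$ creates $U_t(a)U'_t(a')$ and $Y_t(a)Y'_t(a')$. Bit $1$ creates $U_t(a)Y'_t(a')$ and $Y_t(a)U'_t(a')$.

Let $C_t=\{t,t^*\}\cup Y_t\cup Y'_t$, and let $|Z_t|$ be the number of ones among the slots of $t$.

**Lemma 2.** A switch graph has at most $8\ell b$ nodes and $8\ell q$ edges. It satisfies $\|A\|_1\le80$ and $M(G_Z)=O(1+\ell\mu+\ell^2q^2w)$. If $|Z_t|=0$, then $\pi_h(C_t)=0$. In all cases,
$$\pi_h(C_t)\ge\frac1{480}\min\Big\{\frac\mu\ell,\ \frac{|Z_t|\,w}{\alpha}\Big\}.$$

One target with $\Theta(B)$ slots gives Theorem 1. Taking $\Theta(M/\varepsilon)$ targets with about $1/\sqrt\alpha$ slots each gives the term $\sqrt\alpha B$ in Theorem 2.

### 4.3 Shared-Target Graphs

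The other three terms need $\Theta(n)$ hard targets, so we cannot give each target its own leaves. Instead, $J$ source clusters share the targets. Each slot belongs to one cluster, and a source must count its own slots at each target. Only a $1/J$ fraction of the light entries is relevant to it, whether it searches from the cluster or from the target.

Let $J,\ell,q,b$ be powers of two with
$$2\le J\le\min\{\ell,1/\alpha\},\qquad q\le b\le\ell q\le b^2.\tag{2}$$
Let $0<\mu\le1$, $\lambda=1/200$ and $w=\lambda\alpha\mu/(\ell q)$.

- Cluster $i\in[J]$ has a hub $h_i$ with an anchor of weight $1/J$. It has two groups $U_i,U'_i$ of $b$ leaves, each joined to $h_i$ with weight $\alpha\mu/b$.
- Each target $t$ has an anchor of weight $\mu/\ell$.
- Number the slots $r=0,\dots,\ell q-1$, target by target. Slot $r$ receives the pair $a=r\bmod b$ and $a'=(r+\lfloor r/b\rfloor)\bmod b$.
- A slot of $t$ with pair $(a,a')$ holds a symbol $i\in[J]$. It creates the edges $t\,U_i(a)$ and $t\,U'_i(a')$, and the edge $U_{i'}(a)U'_{i'}(a')$ for every $i'\ne i$. These *light* edges have weight $w$.

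By (2), different slots have different pairs. The slots of one target have different values of $a$ and different values of $a'$. So the graph is simple, and a pair query concerns at most one slot. For every $Z$, each leaf has $\ell q/b$ light edges and each target has $2q$.

Fix the source $h_i$. Call $Z$ *typical* if at most $100\ell q/J$ of its symbols equal $i$.

**Lemma 3 (Sensitivity).** Let $Z$ be typical, and let $Z_{t,j}\ne i$. Changing $Z_{t,j}$ to $i$ increases $\pi_{h_i}(t)$ by at least
$$\Delta=\frac{\lambda\mu J}{96\,\ell q}.$$

We need no closed form for $\pi_{h_i}(t)$. Lemma 3 lets us apply Erdős's antichain argument for the Littlewood–Offord problem [6]. If half the slots of $t$ are unread, then $\pi_{h_i}(t)$ remains uncertain by about $\Delta\sqrt{q/J}$.

**Lemma 4.** A shared-target graph has $O(Jb+\ell)$ nodes and $O(J\ell q)$ edges, and
$$M(G_Z)=O\big(J+\ell\mu+\ell\mu\,\alpha J^2q\big).$$
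If $q/J\ge2^{18}$ and $\mu=10^8\varepsilon\sqrt{q/J}\le1$, then every correct algorithm has cost $\Omega(\ell q)$ on some $G_Z$.

## 5 Matching Upper Bounds

**Theorem 3.** Under (1), there are correct randomized algorithms with cost $O(\sqrt\alpha B)$ and with cost $O(\Psi\log^3n)$ on every graph in $\mathcal G(n,m,M)$.

The bounds in the lemmas below increase with $n$ and $M$. We therefore state them with $n$ the actual number of nodes and $M=M(G)$.

### 5.1 Monte-Carlo Sampling with a Cache

**Lemma 5.** There is a correct algorithm with cost $O(M/(\sqrt\alpha\,\varepsilon))$, and one with cost $O(n\log n+n/(\alpha\varepsilon^2))$.

The second algorithm is ordinary Monte-Carlo sampling. The first runs about $M/\varepsilon^2$ walks and remembers the heavy entries of each list. Then $j$ departures from $v$ cost only $O(\sigma(v)\sqrt{j/d(v)})$ queries in expectation.

### 5.2 The SampleSolve Algorithm

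**Sampling rates.** Node $v$ *samples at rate $\rho$* if it selects each incident edge $e$ independently with probability $\min\{1,\rho A_e\}$. The expected number of selected edges is
$$k_v(\rho)=\sum_u\min\{1,\rho A_{uv}\}.$$

SampleSolve combines two rates. The *base rate* makes every node select about $k$ edges, so a node can find the edges that bring mass to it. The *adaptive rate* grows with the square of the node's estimated potential, so a node with much mass can find where that mass goes. Since
$$k_v(\rho)\le\sqrt\rho\;\sigma(v),\tag{3}$$
the cost of the adaptive rate is linear in the potential, as it is for EdgePush. Each round solves the PPR system on a fresh sample, and the solution sets the rates of the next round.

**Parameters.** Scale the weights so that $\|A\|_1=1$, and hence $S^2=M$. Define a probability vector
$$\omega(v)=\frac13\Big(d(v)+\frac1n+\frac{\sigma(v)}S\Big),\qquad W=\mathrm{diag}(\omega).$$
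For a sufficiently large constant $C$, put
$$K=n+\min\Big\{n^{1/3}B^{2/3},\frac{n^{2/3}B^{1/3}}\varepsilon\Big\},\qquad\Lambda=\Big\lceil\ln\frac{10n^3}\varepsilon\Big\rceil,\qquad P=C\Lambda^2.$$
The difficulty of source $s$ is measured by $X_s=\omega^\top x_s$, which has mean $1$ by Fact 1(c). The algorithm guesses $X_s$ by doubling.

> **Algorithm 1: SampleSolve**
>
> 1. Query every node, and positions $1,2,4,\dots$ of every list.
> 2. For $X=1,2,4,\dots$ with $X\le n^2$:
>    - Set $\gamma=\varepsilon/(3X)$, $Q=PX^{2/3}K$, $k=Q/n$ and $y=0$.
>    - If $n(v)\le2k$, set $\bar\rho_v=\infty$. Otherwise choose $\bar\rho_v$ with $k\le k_v(\bar\rho_v)\le2k$.
>    - Perform the following round $\Lambda+2$ times.
>      - Set $T=\max\{X,\omega^\top y\}$.
>      - Each node $v$ samples at rate $\rho_v=\max\{\bar\rho_v,\ (Q/S)^2(1+y(v)/T)^2\}$.
>      - Let $p_e$ be the probability that at least one endpoint selects $e$. Let $\tilde L$ be the Laplacian of the selected edges, with weights $A_e/p_e$.
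>      - Set $y=\beta(\tilde L+\beta D+\beta\gamma W)^{-1}e_s$.
>    - If $\omega^\top y\le2X$, return $Dy$.
> 3. Read the whole graph and return $\pi_s$.

**Analysis.** The next lemma bounds the resistance of an edge whose endpoints both sample enough edges. It is the source of the exponent in $n^{2/3}B^{1/3}/\varepsilon$.

**Lemma 6.** Let $H'$ be $L$ plus a diagonal matrix whose entries are at least $c>0$. Let $e=uv$ and $R=b_e^\top H'^{-1}b_e$. Then $R\le2/c$. If also $k_u(\rho),k_v(\rho)\ge k$ and $c\rho k\ge1$, then
$$\frac R\rho\le\frac4{\sqrt{c\rho k}}.$$

For a fixed guess $X$, define
$$D_\gamma=D+\gamma W,\qquad H=L+\beta D_\gamma,\qquad x=\beta H^{-1}e_s,\qquad F(y)=\frac{\|y-x\|_H}{\sqrt{\beta\gamma}}.$$
Thus $x$ is a slightly damped version of $x_s$, and $F$ measures the distance to it.

**Lemma 7 (One round).** Consider a round that turns $y$ into $y'$, and condition on the past. The round makes at most $12Q$ queries in expectation. With probability at least $1-1/(100\Lambda^2)$,
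$$F(y')^2\le0.016\big(T^2+F(y)^2\big)\qquad\text{and}\qquad\|D(y'-x)\|_1\le0.1\,\gamma\sqrt{T^2+F(y)^2}.$$

**Lemma 8.** SampleSolve is correct and has cost $O(K\Lambda^3)$.

### 5.3 Comparison to the EdgePush Algorithm

Theorems 1–3 have the following consequences under (1).

- When $n\ge\sqrt\alpha B$, randomization improves the bound of EdgePush by exactly a factor $\Theta(1/\sqrt\alpha)$.
- When $n\le M$, there are three regimes. (The condition holds, for example, for graphs whose weighted degrees are all equal.) Up to logarithms, the randomized complexity is $n^{1/3}B^{2/3}$ for $M/n\le\alpha/\varepsilon^2$. It is $n^{2/3}B^{1/3}/\varepsilon$ for $\alpha/\varepsilon^2\le M/n\le1/(\alpha\varepsilon)^2$. Beyond that, Monte-Carlo sampling is optimal.
- Wang et al. highlight dense graphs with $\cos^2\varphi=\Theta(1/n)$, for which $M=\Theta(n)$. For $M=n$ their bound is $n/(\alpha\varepsilon)$, while the randomized complexity is $\tilde\Theta\big(n\min\{(\alpha\varepsilon)^{-2/3},\ \alpha^{-1/3}\varepsilon^{-4/3}\}\big)$.

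**Corollary 1.** Fix $\alpha\le1/2$, and assume (1) with $C_0$ depending on $\alpha$. For every $n$, the randomized query complexity is $\tilde\Theta(\min\{B,\ n^{1/3}B^{2/3},\ n/\varepsilon^2\})$.

## 6 Conclusion

In the sublinear range (1), the $\ell_1$ bound of EdgePush is optimal for deterministic algorithms in the sorted-list model. Randomization lowers it to $\tilde O(\Psi)$. This is optimal up to logarithms outside the window $\max\{M,\alpha^{3/2}B\}<n<\sqrt\alpha B$, whose endpoints differ by a factor of at most $1/\alpha$.

We do not determine the dependence on $\alpha$ inside that window. Our lower bounds also apply to running time, but our upper bounds count queries only. We have not treated normalized additive error, or indexes that depend on the endpoints of edges.

## A Proofs

We use three known results.

**Fact 3** (LYM inequality [11]). An antichain $\mathcal F$ of subsets of $[r]$ satisfies $\sum_{I\in\mathcal F}\binom r{|I|}^{-1}\le1$. Hence a random set containing each element independently with probability $p$ lies in $\mathcal F$ with probability at most
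$$\max_j\Pr[\mathrm{Bin}(r,p)=j]\le\frac1{\sqrt{rp(1-p)}}.$$

**Fact 4** ([4]). Let $\hat\pi$ be the empirical distribution of $N$ independent samples from a discrete distribution $\pi$. With probability at least $1-\delta$,
$$\|\hat\pi-\pi\|_1\le\frac2{\sqrt N}\sum_v\sqrt{\hat\pi(v)}+6\sqrt{\frac{\ln(2/\delta)}{2N}}.$$

**Fact 5** (Matrix Chernoff [14]). Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. If the sum has expectation $I$, then it has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$.

In the lower bounds, call a target *open* if at least half of its symbols are unread when the procedure stops. A procedure that reads at most $\ell q/4$ symbols leaves at least $\ell/2$ targets open.

We will condition on the transcript of a deterministic procedure. This fixes its output. If the symbols were independent, the unread ones remain independent with their original distributions.

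### A.1 Proof of Lemma 1

Fix $s\in\mathcal H$, and stop the algorithm just before it would exceed $\ell q/4$ queries. For each outcome of its coins, this is a deterministic procedure that reads at most $\ell q/4$ symbols. So the stopped algorithm succeeds with probability at most $0.1$.

The original algorithm therefore exceeds $\ell q/4$ queries with probability at least $2/3-0.1>1/2$, over $Z$ and its coins. The degrees do not depend on $Z$. Averaging over the source shows that the mean cost over $Z$ is at least $p\ell q/8$. ∎

### A.2 Proof of Lemma 2

There are $2+\ell(2+4b)$ nodes and $1+\ell(1+4b+2q)$ edges. Also
$$\|A\|_1=2(1+\mu+38\ell qw)\in[2,80],\qquad S/2\le1+\sqrt{\ell\mu}+14\ell q\sqrt w.$$
This proves the size bounds. If $|Z_t|=0$, no edge leaves $C_t$, so $\pi_h(C_t)=0$.

Let $x=x_h$ and $x_0=x(h)$. By Fact 1(a), $x_0=\max x\ge1/80$. If $x(t)>x_0/2$, then $\pi_h(C_t)\ge d(t)x(t)\ge\mu/(160\ell)$.

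Suppose instead that $x(t)\le x_0/2$. Exactly $2|Z_t|$ edges leave $C_t$. Each joins a leaf $u$ of $h$ to a leaf $v$ of $t$. The edges $uh$ and $vt$ carry nine tenths of the degrees of $u$ and $v$. By Fact 1(a),
$$x(u)-x(v)\ge(1-\alpha)\big(0.9x_0-0.9x(t)-0.1x_0\big)\ge0.35(1-\alpha)x_0.$$
Fact 1(b) now gives
$$\pi_h(C_t)\ge\frac{0.7(1-\alpha)^2|Z_t|\,wx_0}{\alpha}\ge\frac{|Z_t|\,w}{480\,\alpha}.\qquad∎$$

### A.3 Proof of Theorem 1

Use switch graphs with $\ell=\mu=1$, $r=b=\lfloor c\sqrt B\rfloor$ and $w=2000\alpha\varepsilon/q$, where $c$ is a small constant. Lemma 2 gives $M(G_Z)=O(1+q\alpha\varepsilon)=O(1+c^2M)$. By (1), all these graphs lie in $\mathcal G(n,m,M)$.

Suppose that the algorithm makes at most $q/2$ queries from source $h$ when $Z=0$. Set every unread bit to $1$. The output does not change. However, $\pi_h(C_1)$ moves from $0$ to at least $\min\{1,1000\varepsilon\}/480>2\varepsilon$, which contradicts correctness.

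The source is $h$ with probability at least $1/80$. The cost on $G_0$ is therefore at least $q/160=\Omega(B)$. ∎

### A.4 Proof of Lemma 3

We first record three quantities.

- The light edges at a leaf weigh $\lambda$ times its hub edge in total.
- The light edges at a target weigh $2qw=2\lambda\alpha\mu/\ell$ in total.
- A cluster has total degree $2/J+(4+2\lambda)\alpha\mu\le7/J$.

**The potential of the source.** Let $x$ be the potential of $h_i$ in $G_Z$, and let $x_0=x(h_i)=\max x$. By Fact 1(a), every leaf $u$ of cluster $i$ satisfies
$$x(u)\ge\frac{1-\alpha}{1+\lambda}\,x_0\ge\frac{x_0}3.\tag{4}$$

Fact 1(b), applied to any target $t'$ and its anchor, gives $\beta(\mu/\ell)x(t')\le2qwx_0$. So $x\le2\lambda x_0$ on all targets. The targets separate the other clusters from the source, so Fact 1(a) yields
$$x(v)\le2\lambda x_0\qquad\text{for every }v\text{ outside cluster }i.\tag{5}$$

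Since $Z$ is typical, at most $200\ell q/J$ edges leave cluster $i$. By Fact 1(b), the mass outside the cluster is at most $200\ell qwx_0/(J\beta)\le x_0/J$. The mass inside is at most $7x_0/J$. Hence
$$x_0\ge J/8.\tag{6}$$

**The potential of the target.** Let $Z'$ be the changed string. Let $g$ be the potential of $t$ in $G_{Z'}$, and let $g_0=g(t)=\max g$. By Fact 1(b), the mass of $Dg$ outside $\{t,t^*\}$ is at most $2qwg_0/\beta\le2\lambda\mu g_0/\ell$. The mass inside is at most $(2\mu/\ell+2qw)g_0$. Therefore
$$g_0\ge\frac{\ell}{3\mu}.\tag{7}$$

A hub has degree at least $1/J\ge1/\ell$. The bound on the outside mass thus gives $g\le2\lambda g_0$ at every hub. By Fact 1(a),
$$g(u)\le3\lambda g_0\qquad\text{for every leaf }u.\tag{8}$$

**The change.** Let $A'$ be the adjacency matrix of $G_{Z'}$, and let $x'$ be the potential of $h_i$ there. The degrees do not change, so $(D-A'+\beta D)(x'-x)=(A'-A)x$. Multiplying by $g^\top$ gives
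$$\beta\big(x'(t)-x(t)\big)=g^\top(A'-A)x.$$

Let $u,u'$ be the leaves of the slot in cluster $i$, and let $v,v'$ be its leaves in cluster $Z_{t,j}$. The change adds $tu,tu',vv'$ and removes $uu',tv,tv'$. An edge $ac$ contributes $\pm w\big(g(a)x(c)+g(c)x(a)\big)$.

By (4), the added edges contribute at least $\frac23wg_0x_0$. By (5) and (8), the removed edges subtract at most $(10\lambda+12\lambda^2)wg_0x_0\le\frac16wg_0x_0$. Using $d(t)\ge\mu/\ell$, (7), (6) and $\beta\le2\alpha$, the value $\pi_{h_i}(t)$ increases by at least
$$\frac\mu\ell\cdot\frac{wg_0x_0}{2\beta}\ \ge\ \frac{wx_0}{6\beta}\ \ge\ \frac{wJ}{96\alpha}=\Delta.\qquad∎$$

### A.5 Proof of Lemma 4

The node and edge counts follow from the construction. We have $2\le\|A\|_1\le10$ and
$$S/2=\sqrt J+\sqrt{\ell\mu}+2J\sqrt{\alpha\mu b}+(J+1)\sqrt{\lambda\alpha\mu\ell q}.$$
Since $b\le\ell q$, this gives the bound on $M(G_Z)$. The hubs have total degree at least $1\ge\|A\|_1/10$.

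Draw the symbols independently and uniformly from $[J]$, and fix the source $h_i$. By Markov's inequality, $Z$ is typical with probability at least $0.99$. Take a deterministic procedure that reads at most $\ell q/4$ symbols, and condition on its transcript.

Let $t$ be an open target, with $r\ge q/2$ unread slots. Generate each of these symbols in two steps. First draw a uniform value in $[J]\setminus\{i\}$, and then replace it by $i$ with probability $1/J$. Condition on everything except the set $I\subseteq[r]$ of replaced slots.

Now $\pi_{h_i}(t)$ is a function $f(I)$. Subsets of a set that gives a typical string also give typical strings. So if $I\subsetneq I'$ and $I'$ gives a typical string, Lemma 3 shows that $f(I')\ge f(I)+\Delta$. The typical sets whose $f$-value lies in a given half-open interval of length $\Delta$ therefore form an antichain. By Fact 3, they have probability at most $2\sqrt{J/q}$.

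Put $R=\lfloor\sqrt{q/J}/400\rfloor\ge\sqrt{q/J}/800$. Covering with $2R$ intervals gives
$$\Pr\big[Z\text{ is typical and }|\hat\pi(t)-\pi_{h_i}(t)|<R\Delta\big]\le4R\sqrt{J/q}\le0.01.$$
By Markov's inequality, this event occurs for at least half of the open targets with probability at most $0.02$.

Remove the conditioning. With probability at least $0.97$, at least $\ell/4$ targets each have error at least $R\Delta$. The total error is then at least
$$\frac{\ell R\Delta}4\ge\frac{\lambda\mu}{307200}\sqrt{J/q}>\varepsilon.$$
Lemma 1, applied to the set of hubs, completes the proof. ∎

### A.6 Proof of Theorem 2

Below, $c$ is a sufficiently small constant, and $C_0$ is chosen after $c$. The constants hidden in the size bounds do not depend on $c$.

**Case 1: $n\ge\sqrt\alpha B$.** Use switch graphs with
$$r=1,\qquad q=b=\lfloor\alpha^{-1/2}\rfloor,\qquad\ell=\lfloor cM/\varepsilon\rfloor,\qquad\mu=4\cdot10^5\varepsilon,\qquad w=\alpha\mu/\ell.$$
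Then $\ell qw\le1$ and $\ell^2q^2w\le\ell\mu=O(cM)$. The numbers of nodes and edges are at most $8c\sqrt\alpha B$. So the graphs lie in $\mathcal G(n,m,M)$. By Lemma 2, $\pi_h(C_t)$ is $0$ if $|Z_t|=0$, and is at least $\mu/(480\ell)$ otherwise.

Let each bit be $1$ independently with probability $1/(16q)$. Take a deterministic procedure that reads at most $\ell q/4$ bits. Since $\ell$ is large, with probability at least $0.95$ at most $\ell/4$ targets have $|Z_t|>0$. In that event, at least $\ell/4$ open targets have shown only zeros.

Condition on a transcript with this last property. Each of these targets independently has $|Z_t|>0$ with probability between $1-e^{-1/32}>1/40$ and $1/16$. In one of the two cases, determined by the output, the error on $C_t$ is at least $\mu/(960\ell)$. By Chebyshev's inequality, with probability at least $0.95$ that case occurs for at least $\ell/320$ targets. The total error is then at least $\mu/307200>\varepsilon$.

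Lemma 1 with $\mathcal H=\{h\}$ gives cost $\Omega(\ell q)=\Omega(\sqrt\alpha B)=\Omega(\Psi)$.

**Case 2: $n\le\max\{M,\alpha^{3/2}B\}$.** Let $\tau=B/n$, so that $1\le\tau\le n$. Choose powers of two with
$$\ell\asymp cn,\qquad\nu\asymp\min\{\tau^{2/3},\varepsilon^{-2}\},\qquad J\asymp\min\big\{\max\{1,\varepsilon\tau^{1/3}\},\ 1/\alpha\big\},$$
subject to $2^{18}\le\nu\le(10^8\varepsilon)^{-2}$ and $2\le J\le1/\alpha$. This is possible when $\varepsilon_0$ is small. Put $q=J\nu$ and $\mu=10^8\varepsilon\sqrt\nu\le1$. Let $b$ be the least power of two with $b^2\ge\ell q$.

These choices give $J\sqrt\nu=O(\tau^{1/3})$. Hence $J\le q=O(n^{2/3})$, so $q\le\ell$ for large $n$, and (2) holds. Also $J^2q=O(\tau)$. By Lemma 4, the shared-target graphs have $O(\ell+\sqrt{\ell\tau})=O(\sqrt c\,n)$ nodes and $O(\ell\tau)=O(cB)$ edges.

It remains to bound the three terms of $M(G_Z)$ in Lemma 4. The third is
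$$\ell\mu\,\alpha J^2q=O\big(\ell\alpha\varepsilon(J\sqrt\nu)^3\big)=O(cn\alpha\varepsilon\tau)=O(cM).$$
If $n\le M$, the first two terms are $O(\ell)=O(cM)$.

If $n>M$, then $\alpha\varepsilon\tau<1$, and the case assumption gives $\alpha\tau^{2/3}\ge1$. Together these imply $\varepsilon\tau^{1/3}<1$. So $J=O(1)$ and $\alpha q=\Omega(\alpha\tau^{2/3})=\Omega(1)$. The second term is then at most a constant times the third.

In both subcases the graphs lie in $\mathcal G(n,m,M)$. Lemma 4 gives cost
$$\Omega(\ell J\nu)=\Omega\Big(n\min\Big\{\tau^{2/3},\ \frac{\tau^{1/3}}\varepsilon,\ \frac1{\alpha\varepsilon^2}\Big\}\Big)=\Omega(\Psi).\qquad∎$$

### A.7 Proof of Lemma 5

Let $w_1\ge w_2\ge\cdots$ be the weights at $v$, and suppose that we know upper bounds $\bar w_i\ge w_i$. To take a step from $v$, propose position $i$ with probability proportional to $\bar w_i$, accept it with probability $w_i/\bar w_i$, and repeat until acceptance. The step has the right distribution, and position $i$ is proposed $\bar w_i/d(v)$ times in expectation.

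**The second bound.** Read positions $1,2,4,\dots$ of every list, and set $\bar w_i=w_{2^{\lfloor\log_2i\rfloor}}$. Then $w_i\le\bar w_i\le w_{\lceil i/2\rceil}$. For every nondecreasing $f\ge0$, it follows that
$$\sum_if(w_i)\le\sum_if(\bar w_i)\le2\sum_if(w_i).\tag{9}$$
A step thus takes at most two queries in expectation. With $N=\lceil9n/\varepsilon^2\rceil$ walks, the expected $\ell_1$-error is at most $\sqrt{n/N}\le\varepsilon/3$. Markov's inequality gives correctness.

**The first bound.** Put $\kappa(v)=\sigma(v)^2/d(v)\ge1$. At the $j$-th departure from $v$, extend the cached prefix of its list to length $\min\{n(v),\lceil\sqrt{j\kappa(v)}\rceil\}$. Use $\bar w_i=w_i$ on the prefix and $\bar w_i=\sigma(v)^2/i^2$ beyond it. This is valid because $i\sqrt{w_i}\le\sigma(v)$.

The expected number of proposals beyond the prefix is at most $\sqrt{\kappa(v)/j}$. So if there are $N_v$ departures from $v$, the expected number of queries at $v$ is at most $5\,\mathbb E\sqrt{N_v\kappa(v)}$. For $N$ walks we have $\mathbb EN_v\le N\pi_s(v)/\alpha$. By Jensen's inequality, the walks make at most $5\Gamma_s\sqrt{N/\alpha}$ queries in expectation, where
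$$\Gamma_s=\sum_v\sqrt{\pi_s(v)\kappa(v)}=\sum_v\sigma(v)\sqrt{x_s(v)}\ \ge\ 1.$$

In stage $i=1,2,\dots$, run $N=\lceil100\cdot4^i/\varepsilon^2\rceil$ fresh walks with an empty cache. Return their empirical distribution $\hat\pi$ if $\sum_v\sqrt{\hat\pi(v)}\le\varepsilon\sqrt N/4$. Apply Fact 4 to stage $i$ with $\delta=2^{-i}/3$. Since $\ln(6\cdot2^i)\le4^i$, a union bound shows that the returned vector has error at most $\varepsilon$ with probability at least $2/3$.

We have $\mathbb E\sum_v\sqrt{\hat\pi(v)}\le\sum_v\sqrt{\pi_s(v)}\le\Gamma_s$. Once $2^i\ge2\Gamma_s$, each stage therefore returns with probability at least $3/4$. Stage $i$ makes $O(2^i\Gamma_s/(\sqrt\alpha\,\varepsilon))$ queries in expectation, so the expected total is $O(\Gamma_s^2/(\sqrt\alpha\,\varepsilon))$.

Finally, Cauchy–Schwarz gives $\Gamma_s^2\le S\sum_v\sigma(v)x_s(v)$. By Fact 1(c), $\mathbb E\,\Gamma_s^2\le S^2/\|A\|_1=M$. ∎

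### A.8 Proof of Lemma 6

Let $f=H'^{-1}e_v$. By the maximum principle, $0\le f(a)\le f(v)$ for all nodes $a$. Summing the rows of $H'f=e_v$ gives $\sum_af(a)\le1/c$. In particular, $f(v)\le1/c$.

Row $v$ gives $\sum_aA_{av}(f(v)-f(a))\le1$, and all terms of this sum are nonnegative. Hence
$$k_v(\rho)f(v)=\sum_a\min\{1,\rho A_{av}\}\big[(f(v)-f(a))+f(a)\big]\le\rho+\frac1c.$$

The same bounds hold at $u$. Since $H'^{-1}$ is entrywise nonnegative, $R\le(H'^{-1})_{uu}+(H'^{-1})_{vv}\le2/c$. Under the additional assumptions,
$$\frac R\rho\le2\min\Big\{\frac1{c\rho},\ \frac1k+\frac1{c\rho k}\Big\}\le\frac2{\sqrt{c\rho k}}+\frac2{c\rho k}\le\frac4{\sqrt{c\rho k}}.\qquad∎$$

### A.9 Proof of Lemma 7

Write $F=F(y)$. The definition of $H$ gives
$$\|y-x\|_W\le F,\qquad\|y-x\|_L^2\le\beta\gamma F^2.\tag{10}$$
The vector $x$ and every computed $y$ are nonnegative, and $\mathbf 1^\top D_\gamma x=\mathbf 1^\top D_\gamma y=1$. Their entries are therefore at most $3n/\gamma\le e^\Lambda-1$. This bound also holds for the initial $y=0$.

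**Step 1: queries.** Use the bounds $\bar w_i$ from (9), which are known after step 1 of the algorithm. If $n(v)>2k$, choose $\bar\rho_v$ so that $\sum_i\min\{1,\bar\rho_v\bar w_i\}=2k$. By (9), $k\le k_v(\bar\rho_v)\le2k$.

To sample at rate $\rho$, query position $i$ with probability $\min\{1,\rho\bar w_i\}$, and keep it with probability $\min\{1,\rho w_i\}/\min\{1,\rho\bar w_i\}$. This takes at most $2k_v(\rho)$ queries in expectation. By (3), $\sigma\le3S\omega$ and $\omega^\top y\le T$,
$$\sum_vk_v(\rho_v)\le2kn+\frac QS\sum_v\sigma(v)\Big(1+\frac{y(v)}T\Big)\le6Q.$$

**Step 2: two small parameters.** Put
$$\zeta=\frac{nM^2}{\alpha^2Q^3},\qquad z=\frac{n^2M}{\alpha Q^3}=\sqrt\zeta\,(n/Q)^{3/2}.$$
By the definitions of $K$ and $Q$, at least one of the following holds:
$$\text{(I)}\quad\zeta\le\frac{\varepsilon^2}{X^2P^3}=\frac{9\gamma^2}{P^3},\qquad\qquad\text{(II)}\quad z\le\frac{\varepsilon^4}{X^2P^3}.$$
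Since $Q\ge Pn$, in both cases $z\le3\gamma/P^3$.

**Step 3: resistances.** Let $H_1=L+4\beta W$. The diagonal matrix $4W-D_\gamma$ is nonnegative, and $H\succeq(\gamma/4)H_1$.

Call an edge $e=uv$ *uncertain* if $p_e<1$. Put
$$\rho_e=\max\{\rho_u,\rho_v\},\qquad\theta_e=1+\frac{\max\{y(u),y(v)\}}T.$$
An uncertain edge satisfies $\rho_eA_e\le p_e<1$ and $k_u(\rho_e),k_v(\rho_e)\ge k$. It also satisfies $\rho_e\ge Q^2\theta_e^2/M$.

Apply Lemma 6 to $H_1$ with $c=\alpha/n$, for which $c\rho_ek\ge\theta_e^2/z$. With $R_e=b_e^\top H_1^{-1}b_e$, we get
$$R_e\le\frac{2n}\alpha,\qquad\frac{R_e}{\rho_e}\le\frac{4\sqrt z}{\theta_e}.\tag{11}$$

Apply Lemma 6 to $H$ with $c=\alpha\gamma/(3n)$, for which $c\rho_ek\ge\gamma/(3z)\ge P^3/9$. We get $(A_e/p_e)\,b_e^\top H^{-1}b_e\le12P^{-3/2}$.

Let $\tilde H=\tilde L+\beta D_\gamma$, which has expectation $H$. Apply Fact 5 to $H^{-1/2}\tilde HH^{-1/2}$, splitting its deterministic part into pieces of small norm. With probability at least $1-ne^{-P^{3/2}/96}$,
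$$\tilde H\succeq H/2.\tag{12}$$

**Step 4: the noise.** Let $\xi=(L-\tilde L)x$ and $\eta^2=\xi^\top H_1^{-1}\xi/\beta$. The edges are selected independently and $\mathbb E\tilde L=L$, so
$$\mathbb E\eta^2\le\frac1\beta\sum_{e\text{ uncertain}}A_e\,(b_e^\top x)^2\,\frac{R_e}{\rho_e}.\tag{13}$$
We claim that
$$\mathbb E\eta^2\le144\,\Lambda P^{-3/2}\gamma^2(T^2+F^2).\tag{14}$$

*Case (I).* For an uncertain edge $e=uv$ we have $A_e/\rho_e\le\sqrt{A_e}\,\rho_e^{-3/2}$ and $(b_e^\top x)^2\le x(u)^2+x(v)^2$. Also $x(v)/(1+y(v)/T)\le T+|x(v)-y(v)|$. Combine (13) with the first bound in (11), and then use $\sigma\le3S\omega$ and (10):
$$\mathbb E\eta^2\le\frac{2n}{\alpha^2}\cdot\frac{S^3}{Q^3}\sum_v\sigma(v)\frac{x(v)^2}{(1+y(v)/T)^2}\le12\,\zeta\,(T^2+F^2).$$
This implies (14).

*Case (II).* We use a logarithmic test function, a device that goes back to Moser [12]. Let $\psi(v)=T\ln(1+y(v)/T)$, so that $0\le\psi\le T\Lambda$. Let $\mathcal E=\psi^\top Ly$.

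Between $y(u)$ and $y(v)$, the map $r\mapsto T\ln(1+r/T)$ has slope in $[1/\theta_e,1]$. Hence
$$\sum_e\frac{A_e(b_e^\top y)^2}{\theta_e}\le\mathcal E,\qquad\|\psi\|_L^2\le\mathcal E.$$
Since $Lx=\beta e_s-\beta D_\gamma x$, we have $\psi^\top Lx\le\beta T\Lambda$. By Cauchy–Schwarz,
$$\mathcal E=\psi^\top Lx+\psi^\top L(y-x)\le\beta T\Lambda+\sqrt{\mathcal E}\,\|y-x\|_L.$$
Thus $\mathcal E\le2\beta T\Lambda+\|y-x\|_L^2$. With (10), this gives
$$\sum_e\frac{A_e(b_e^\top x)^2}{\theta_e}\le2\mathcal E+2\|y-x\|_L^2\le4\beta(T\Lambda+\gamma F^2).$$

By (13) and the second bound in (11), $\mathbb E\eta^2\le16\sqrt z\,(T\Lambda+\gamma F^2)$. In Case (II), $P^{3/2}\sqrt z\le\varepsilon^2/X\le\min\{9\gamma^2T,\,3\gamma\}$. So (14) holds again.

Recall that $P=C\Lambda^2$ and $\Lambda\ge\ln n$. For large $C$, Markov's inequality shows that, with probability at least $1-1/(100\Lambda^2)$, both (12) and
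$$\eta^2\le10^{-3}\gamma^2(T^2+F^2)\tag{15}$$
hold. We assume both from now on.

**Step 5: the error.** From $\tilde Hy'=Hx$ we get $y'-x=\tilde H^{-1}\xi$. By (12) and $H\succeq(\gamma/4)H_1$,
$$\|y'-x\|_H^2\le4\,\xi^\top H^{-1}\xi\le\frac{16\beta\eta^2}\gamma.$$
So $F(y')^2\le16\eta^2/\gamma^2$, and (15) gives the first inequality of the lemma.

For the second, let $\tilde H_1=\tilde L+4\beta W$ and $f=\tilde H_1^{-1}\xi$. By (12), $\tilde H_1\succeq H_1/2$. We have
$$y'-x=f+\beta\tilde H^{-1}(4W-D_\gamma)f.$$
Because $\tilde L$ is a Laplacian, the matrix $\beta D_\gamma\tilde H^{-1}$ is nonnegative and its columns sum to $1$. Therefore
$$\|D_\gamma(y'-x)\|_1\le\|D_\gamma f\|_1+\|(4W-D_\gamma)f\|_1=4\|Wf\|_1\le4\|f\|_W,$$
where the last step uses that $\omega$ is a probability vector. Finally,
$$4\beta\|f\|_W^2\le f^\top\tilde H_1f=\xi^\top\tilde H_1^{-1}\xi\le2\beta\eta^2.$$
Hence $\|D(y'-x)\|_1\le3\eta$, and (15) gives the second inequality. ∎

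### A.10 Proof of Lemma 8

There are at most $\Lambda$ guesses, with at most $2\Lambda$ rounds each. With probability at least $0.98$, the inequalities of Lemma 7 hold in every round.

Fix a guess $X$ for which they hold, and put $\bar X=\max\{X,\omega^\top x\}$. By (10), $|\omega^\top y-\omega^\top x|\le F(y)$, so $T\le\bar X+F(y)$. Lemma 7 then gives
$$F(y')^2\le0.032\,\bar X^2+0.048\,F(y)^2.$$
Initially $F(0)^2=x(s)/\gamma\le e^{2\Lambda}$. After $i$ rounds, $F^2\le0.034\bar X^2+e^{2\Lambda-3i}$. So both the input and the output of the last round have $F\le\bar X/5$. The final vector $y$ thus satisfies
$$|\omega^\top y-\omega^\top x|\le\bar X/5,\qquad\|D(y-x)\|_1\le\gamma\bar X/5.\tag{16}$$

Since $H(x_s-x)=\beta\gamma Wx_s\ge0$, we have $x\le x_s$. Hence
$$\|Dx-\pi_s\|_1=1-\mathbf 1^\top Dx=\gamma\,\omega^\top x\le\gamma\bar X.$$

**Correctness.** If the guess is accepted, then $\omega^\top x\le2X+\bar X/5$ by (16), so $\bar X\le2.5X$. The error is at most $1.2\gamma\bar X\le3\gamma X=\varepsilon$. Step 3 of the algorithm is exact.

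**Cost.** If $X\ge X_s$, then $\bar X=X$, and (16) gives $\omega^\top y\le1.2X$. So each such guess is accepted with probability at least $0.98$, independently of earlier guesses.

Guess $X$ makes $O(\Lambda Q)=O(XK\Lambda^3)$ queries in expectation. Step 3 makes at most $n^2$ queries, so we may treat it as one more guess that is always accepted. Summing a geometric series, source $s$ needs $O((1+X_s)K\Lambda^3)$ queries in expectation. This includes the $O(n\log n)$ queries of step 1. Since $\mathbb EX_s=1$, the cost is $O(K\Lambda^3)$. ∎

### A.11 Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Lemma 5 gives cost $O(\sqrt\alpha B)$. If $n>B$, then $\Psi=\sqrt\alpha B$, and we are done.

If $n\le B$, both middle terms of $\Psi$ are at least $n$, so $K$ is at most twice their minimum. By (1), $\Lambda=O(\log n)$. Running the best of the three algorithms from Lemmas 5 and 8 therefore costs $O(\Psi\log^3n)$. ∎

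**Corollary 1.** The term $n^{2/3}B^{1/3}/\varepsilon$ is the geometric mean of $n^{1/3}B^{2/3}$ and $n/\varepsilon^2$. For fixed $\alpha$, this gives $\Psi\asymp\min\{B,\ n^{1/3}B^{2/3},\ n/\varepsilon^2\}$. Theorems 2 and 3 then prove everything except the lower bound inside the window.

For $n$ in the window, apply Theorem 2 with $n'=\lfloor\alpha^{3/2}B\rfloor\le n$ and $m'=\lceil B\rceil\le m$. These parameters satisfy (1) once $C_0$ is large in terms of $\alpha$. The resulting bound is $\Omega(B)$, and $\mathcal G(n',m',M)\subseteq\mathcal G(n,m,M)$. ∎
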